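# Optimal Bayesian Regret Minimization in Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the choice of a policy with the least high-confidence Bayesian regret in an offline linear bandit with a Gaussian posterior. Existing efficient methods minimize upper bounds on this regret, and we show that they can miss the optimum by an unbounded factor. We prove that the regret itself is quasi-convex among policies of equal posterior mean whenever the error tolerance satisfies $\delta\le\operatorname{erfc}(1)\approx0.157$. This threshold is sharp. It leads to an algorithm that comes within $\epsilon$ of the best randomized policy on every instance, in time polynomial in the problem size, $1/\epsilon$ and $\log(1/\delta)$. We also prove a sample-based regret bound that is at most half the previous one. Its coefficient is exactly optimal when the number of arms is at most the dimension plus one, and is always within an additive $1$ of optimal.

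## 1 Introduction

In an offline bandit, an agent commits to a policy on the basis of logged data alone. A Bayesian agent summarizes the data by a posterior and seeks a policy whose regret is small with posterior probability $1-\delta$. The objective is thus a quantile, or value-at-risk (VaR), of a maximum of correlated random variables.

Hong et al. (2023) bounded this quantile for a lower confidence bound algorithm. Petrik, Tennenholtz and Ghavamzadeh (2023) improved their bound with `BRMOB`, which minimizes analytical upper bounds over randomized policies. For $k$ arms in dimension $d$, their main result (Theorem 5.2 of their paper) bounds its regret by

$$
2s_n\sqrt{\min\{2\log(k/\delta),\ 5d\log(1/\delta)\}},\tag{1}
$$

where $s_n$ bounds the posterior standard deviation of each arm after $n$ samples. To our knowledge, (1) is still the best guarantee for this objective. Later work concerns other criteria, such as regret averaged over the prior (Aouali, 2026) and frequentist regret in terms of Gaussian width (Chandak et al., 2026; Yang and Yuan, 2026). The bound (1) does not compare `BRMOB` with the best policy for the given posterior, and the lower bound that accompanies it covers only deterministic policies.

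We strengthen (1) in two ways. First, our algorithm `BRSD` returns a policy whose regret exceeds the *minimum over all randomized policies* by at most $\epsilon s_n$. Second, we show that this minimum is at most $s_n\kappa$, where

$$
\kappa\le\min\Big\{\sqrt{2\log(k/\delta)},\ \sqrt d+\sqrt{2\log(1/\delta)}\Big\}
$$

is the largest $(1-\delta)$-quantile of a maximum of $k$ standard Gaussians of rank at most $d$. Lower bounds against all randomized policies show that $\kappa$ is the best possible coefficient when $d\ge k-1$ or $d\le2$.

Both the algorithm and the lower bounds rest on a new convexity theorem for Gaussian chance constraints. Convexity at high confidence levels is known as eventual convexity (Henrion and Strugarek, 2008). For non-separable constraints it has been derived from the radial decomposition of the distribution, which gives thresholds that depend on the dimension (van Ackooij and Malick, 2019; Laguel et al., 2022). Our threshold is dimension-free and sharp.

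The proof builds on two earlier ideas. Meyer and Reisner (2006) cut a moving polar body in two and show that the reciprocal volume of each half is convex. Cordero-Erausquin et al. (2015) give related results for convex measures. We cut in the same way, but need a sharp Gaussian inequality for each half. We prove it with the symmetrization of Ehrhard (1983), combined with a deformation that preserves convexity exactly and measure to first order.

Sections 2 and 3 set up the problem. Section 4 presents the convexity theorem and the algorithm. Section 5 gives the main regret bound, the lower bounds, and a comparison with `BRMOB`. All proofs are in the appendices.

## 2 Preliminaries

Random variables carry a tilde, $\|\cdot\|$ is the Euclidean norm, and $\Delta_k$ is the probability simplex. We write $\tilde g$ for a standard Gaussian vector and $\mathsf N$ for the standard Gaussian measure in the relevant dimension. The standard normal density, distribution function, upper tail and $\alpha$-quantile are $\varphi$, $\Phi$, $\bar\Phi$ and $z_\alpha$. The value-at-risk of a cost $\tilde x$ is

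$$
\operatorname{VaR}_{1-\delta}[\tilde x]=\min\{t:\mathbb P[\tilde x>t]\le\delta\}.
$$

A function is *quasi-convex* if its sublevel sets are convex. Finally, let

$$
\delta^\star=2\bar\Phi(\sqrt2)=\operatorname{erfc}(1)=0.15729\ldots
$$

We will use that $\delta^\star<\bar\Phi(1)=0.15865\ldots$.

## 3 Bayesian Offline Bandits

### 3.1 Problem Definition

We use the model of Petrik et al. (2023). There are $k\ge2$ arms with features $\phi_a\in\mathbb R^d$. Arm $a$ has mean reward $\phi_a^\top\tilde\theta$, and the posterior of $\tilde\theta$ is $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Put

$$
m_a=\phi_a^\top\mu,\qquad v_a=\Sigma^{1/2}\phi_a,\qquad s=\max_a\|v_a\|,
$$

and assume $s>0$. For a policy $\pi\in\Delta_k$, let $m_\pi=\sum_a\pi_am_a$ and $v_\pi=\sum_a\pi_av_a$. The regret of $\pi$ is distributed as

$$
\tilde r_\pi=\max_a\big\{m_a-m_\pi+\langle v_a-v_\pi,\tilde g\rangle\big\}.
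$$

For $\delta\in(0,1/2)$, the *high-confidence Bayesian regret* and its optimal value are

$$
\mathfrak R_\delta(\pi)=\operatorname{VaR}_{1-\delta}[\tilde r_\pi],\qquad 
\mathfrak R^\star_\delta=\min_{\pi\in\Delta_k}\mathfrak R_\delta(\pi).
$$

The minimum is attained because the sublevel sets of $\mathfrak R_\delta$ are closed, by Fatou's lemma.

### 3.2 Baseline Algorithms

**Bound minimization.** `BRMOB` solves second-order cone programs of the form

$$
\min_{\pi\in\Delta_k}\max_a\big\{m_a-m_\pi+t_a\|v_a-v_\pi\|\big\}.\tag{2}
$$

The first program uses $t_a=t^0:=\min\{z_{1-\delta/k},\sqrt{\chi_d^2(1-\delta)}\}$, where $\chi_d^2(\cdot)$ is the chi-squared quantile function. Optional tightening steps use $t_a=z_{1-\delta\xi_a}$ for weights $\xi\in\Delta_k$. The output is the solution of the program with the smallest value.

**Scenario-based methods.** These replace the posterior by a sample. Minimizing the empirical quantile over randomized policies then leads to a mixed-integer program, and the sample size must grow at least like $1/\delta$.

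## 4 Minimizing the Exact Regret

This section identifies the convex structure of $\mathfrak R_\delta$ and turns it into an algorithm. The proofs are in Appendix B.

### 4.1 Convexity of the Bayesian Regret

We begin with a statement about general Gaussian chance constraints.

**Theorem 4.1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and let $G(x)=\mathbb P[f(\tilde g)>\langle x,\tilde g\rangle]$. Suppose that $G(x_1)\le G(x_0)\le\delta^\star$, and put $x_\tau=(1-\tau)x_0+\tau x_1$. Then $G(x_\tau)\le G(x_0)$ for all $\tau\in[0,1]$, and*

$$
\limsup_{\tau\downarrow0}\frac{G(x_\tau)-G(x_0)}{\tau}\le-\frac12\big(G(x_0)-G(x_1)\big).\tag{3}
$$

The first conclusion says that $\{G\le\delta\}$ is convex for every $\delta\le\delta^\star$. The second rules out plateaus. It is a form of the weak quasi-convexity of Hardt, Ma and Recht (2018), and it is what makes gradient steps efficient.

**Corollary 4.2.** *If $\delta\le\delta^\star$, then $\mathfrak R_\delta$ is quasi-convex on each slice $\{\pi\in\Delta_k:m_\pi=c\}$. For every $\delta\in(\delta^\star,1/2)$, this fails in a bandit with two arms.*

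### 4.2 Optimization Algorithm

Corollary 4.2 suggests a one-dimensional search over the posterior mean of the policy, with gradient descent for each value. Algorithm 1 does this. It works with the smoothed failure probability

$$
G(x,t)=\mathbb P\Big[\max_a\{m_a+\langle v_a-x,\tilde g\rangle\}+\eta\tilde\xi>t\Big],\tag{4}
$$

where $\tilde\xi$ is an independent standard normal variable.

---

**Algorithm 1.** `BRSD`: Bayesian Regret by Sliced Descent

**Input:** $(m_a,v_a)_{a\le k}$, tolerance $\delta$, accuracy $\epsilon$, scale $U>0$.

1. Subtract from every pair $(m_a,v_a)$ the pair of an arm with the largest $m_a$. Divide all pairs by $U$.
2. Set
$$
\eta=\frac{\epsilon}{4\sqrt{2\log(4/(\epsilon\delta))}},\qquad Q=d+4\lceil\log(1/\delta)\rceil,\qquad \Lambda=\frac{3Q}{\eta},\qquad J=\lceil(16\Lambda/\epsilon)^2\rceil.
$$
3. For each $\ell\in\{i\epsilon/2:i=0,\dots,\lceil2/\epsilon\rceil\}$, let $X_\ell=\{v_\pi:\pi\in\Delta_k,\ m_\pi\ge-\ell\}$ and $x_0=0$. For $j=0,\dots,J$:
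   - (a) Find $t_j$ with $(1-\epsilon/2)\delta\le G(x_j,t_j)\le(1-\epsilon/4)\delta$.
   - (b) Record a policy with $v_\pi=x_j$ and $m_\pi\ge-\ell$, together with the bound $U(t_j+\ell+\epsilon/4)$.
   - (c) Find $h_j$ with $\|h_j-\nabla_xG(x_j,t_j)/\delta\|\le\epsilon/16$.
   - (d) Let $x_{j+1}$ be the Euclidean projection of $x_j-\epsilon h_j/(16\Lambda^2)$ onto $X_\ell$.
4. **Return** the smallest recorded bound $\hat\rho$ and its policy $\hat\pi$.

---

Steps (a) and (c) use the importance sampler of Karp and Luby (1983), which keeps the dependence on $\delta$ polylogarithmic. Step (d) is a convex quadratic program in $\pi$, and it supplies the next policy for step (b). We measure time by the number of real arithmetic operations, evaluations of elementary functions and of $\Phi^{\pm1}$, uniform random draws, and such quadratic programs.

**Theorem 4.3.** *Let $\delta\le\delta^\star$ and $\epsilon,\beta\in(0,1/2)$. `BRSD` can be implemented in time polynomial in $k$, $d$, $1/\epsilon$, $\log(1/\delta)$, $\log(1/\beta)$ and $\log(2+s/U)$ so that the following holds with probability at least $1-\beta$. Its output satisfies $\mathfrak R_\delta(\hat\pi)\le\hat\rho$, and if $\mathfrak R^\star_{(1-\epsilon)\delta}\le U$, then*

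$$
\hat\rho\le\mathfrak R^\star_{(1-\epsilon)\delta}+\epsilon U.
$$

## 5 Regret Analysis

We now state the main regret bound, show that it is tight, and compare it with `BRMOB`. The proofs are in Appendix C.

### 5.1 Sample-Based Regret Bound

Suppose that the prior is $\mathcal N(\mu_0,\Sigma_0)$, the reward noise is $\mathcal N(0,\bar\sigma^2)$, and the logged arms are $a_1,\dots,a_n$. Then $\Sigma^{-1}=\Sigma_0^{-1}+\bar\sigma^{-2}V_n$, where $V_n=\sum_i\phi_{a_i}\phi_{a_i}^\top$. We adopt the coverage condition under which (1) was proved.

**Assumption 5.1.** There is $\gamma>0$ such that $\|\phi_a\|\le1$ and $V_n\succeq\gamma n\,\phi_a\phi_a^\top$ for all arms $a$.

Define

$$
s_n=\frac1{\sqrt{\lambda_{\max}(\Sigma_0)^{-1}+\gamma n\bar\sigma^{-2}}},\qquad
\kappa(k,d,\delta)=\sup_{u_1,\dots,u_k}\operatorname{VaR}_{1-\delta}\Big[\max_a\langle u_a,\tilde g\rangle\Big],
$$

where the supremum is over unit vectors in $\mathbb R^d$. We abbreviate $\kappa=\kappa(k,d,\delta)$.

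**Theorem 5.2 (main result).**

*(i) Let $\delta\in(0,1/2)$ and $t\ge\kappa$. Every solution $\pi$ of (2) with all $t_a=t$ satisfies $\mathfrak R_\delta(\pi)\le st$. In particular, $\mathfrak R^\star_\delta\le s\kappa$.*

*(ii) Let $\delta\le\delta^\star$ and $\epsilon,\beta\in(0,1/2)$. With suitable parameters, `BRSD` runs in time polynomial in $k$, $d$, $1/\epsilon$, $\log(1/\delta)$ and $\log(1/\beta)$, and with probability at least $1-\beta$,*

$$
\mathfrak R_\delta(\hat\pi)\ \le\ \min_{\pi\in\Delta_k}\mathfrak R_\delta(\pi)+\epsilon s\ \le\ (\kappa+\epsilon)\,s.\tag{5}
$$

*(iii) Under Assumption 5.1, $s\le s_n$, so these bounds hold with $s_n$ in place of $s$.*

The same $\delta$ appears on both sides of (5). Theorem 4.3 also gives a relative guarantee. Let $U_0=s\sqrt{2\log(2k/\delta)}$, which bounds $\mathfrak R^\star_{\delta/2}$ by part (i) and a union bound. Run `BRSD` with $U=2^{-i}U_0$ for $i=0,\dots,I$, and keep the smallest $\hat\rho$. With probability at least $1-(I+1)\beta$,

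$$
\mathfrak R_\delta(\hat\pi)\le(1+2\epsilon)\,\mathfrak R^\star_{(1-\epsilon)\delta}+2^{-I}U_0 .
$$

To assess tightness, let $\kappa^\star(k,d,\delta)$ be the supremum of $\mathfrak R^\star_\delta/s$ over all instances with $k$ arms in dimension $d$. No algorithm, efficient or not, can guarantee a smaller coefficient.

**Theorem 5.3.** *Let $\delta\le\delta^\star$.*

*(i) If $d\ge k-1$ or $d\le2$, then $\kappa^\star=\kappa$. For each $n$ divisible by $k$, some instance satisfying Assumption 5.1 has $\mathfrak R^\star_\delta=s_n\kappa$. For $d\ge k-1$ and independent standard normals $\tilde z_1,\dots,\tilde z_k$,*

$$
\kappa^\star=\sqrt{\tfrac k{k-1}}\ \operatorname{VaR}_{1-\delta}\Big[\max_a\tilde z_a-\tfrac1k\textstyle\sum_b\tilde z_b\Big].
$$

*(ii) For all $k$ and $d$, we have $0\le\kappa-\kappa^\star\le z_{1-\delta}-z_{1-3\delta}<1$.*

The gap in (ii) tends to zero as $\delta\to0$, uniformly in $k$ and $d$. The case $d\ge k-1$ of (i) uses a recent theorem of Mulgund (2026), stated as Fact A.3. Nothing else in the paper depends on that theorem.

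### 5.2 Comparison with BRMOB

A union bound, the inequality $\langle u_a,g\rangle\le\|g\|$, and Gaussian concentration give

$$
\kappa\le t^0\le\min\Big\{\sqrt{2\log(k/\delta)},\ \sqrt d+\sqrt{2\log(1/\delta)}\Big\}.
$$

For $\delta\le\delta^\star$, the bound $s_n\kappa$ is therefore at most half of (1). It also depends on $d+\log(1/\delta)$ in place of $d\log(1/\delta)$. For two arms and $\delta=0.1$, the coefficient in (1) is about $4.90$, whereas $\kappa=\kappa^\star\approx1.645$.

Taking $t=t^0$ in Theorem 5.2(i) shows that `BRMOB` without tightening steps already has regret at most $s_nt^0$. The factor of two thus comes from a sharper analysis. The first inequality in (5), however, requires a different algorithm.

### 5.3 Limitation of Bound Minimization

The union bound behind (2) ignores correlation between arms. This can make `BRMOB` hedge when hedging is harmful.

**Example 1.** Let $d=k$, $\Sigma=I$, $\phi_1=0$, and $\phi_a=e_1+e_a/k$ for $a\ge2$. Let $\mu=-\frac12\sqrt{2\log k}\;e_1$.

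**Theorem 5.4.** *Fix $\delta\in(0,1/2)$ and let $k\to\infty$ in Example 1. Then $\mathfrak R^\star_\delta=0$ for all large $k$. With any number of tightening steps, `BRMOB` returns a policy with*

$$
\mathfrak R_\delta(\pi)\ge\big(\tfrac18-o(1)\big)\,s\sqrt{2\log k}.
$$

Thus `BRMOB` can incur a constant fraction of the worst-case regret when zero regret is achievable. For $\delta\le\delta^\star$, `BRSD` has regret at most $\epsilon s$ on the same instance.

## 6 Conclusion

For Gaussian posteriors and $\delta\le\operatorname{erfc}(1)$, the high-confidence Bayesian regret can be minimized to any accuracy in fully polynomial time. Its worst-case value is $s\kappa$, exactly when $d\ge k-1$ or $d\le2$, and up to an additive $s$ otherwise.

We have not determined the exact constant for $3\le d\le k-2$, or the complexity of the problem for $\delta>\operatorname{erfc}(1)$. The convexity proof is specific to Gaussian posteriors. We have neither optimized the running time of `BRSD` nor evaluated it numerically.

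## A Technical Background and Lemmas

**Fact A.1 (Ehrhard, 1983).** *For convex sets $C_0,C_1$ of positive Gaussian measure and $\tau\in(0,1)$,*

$$
\Phi^{-1}\big(\mathsf N((1-\tau)C_0+\tau C_1)\big)\ge(1-\tau)\Phi^{-1}(\mathsf N(C_0))+\tau\,\Phi^{-1}(\mathsf N(C_1)).
$$

The next fact is the Gaussian isoperimetric inequality (Borell, 1975) applied to a sublevel set.

**Fact A.2.** *If $h$ is $L$-Lipschitz and $0<\delta'\le\delta<1$, then*

$$
\operatorname{VaR}_{1-\delta'}[h(\tilde g)]\le\operatorname{VaR}_{1-\delta}[h(\tilde g)]+L(z_{1-\delta'}-z_{1-\delta}).
$$

**Fact A.3 (Mulgund, 2026, Theorem 1.1).** *Let $k\ge2$ and $t\in\mathbb R$. Among centered Gaussian vectors $\tilde x\in\mathbb R^k$ with unit variances, $\mathbb P[\max_a\tilde x_a\le t]$ is minimized when all pairwise correlations equal $-1/(k-1)$.*

The last lemma describes the estimator of Karp and Luby (1983).

**Lemma A.4.** *Let $E$ be a union of half-spaces $E_1,\dots,E_k$, let $S=\sum_a\mathsf N(E_a)$, and let $c(z)$ count the half-spaces containing $z$. Draw $a$ with probability $\mathsf N(E_a)/S$, and draw $\tilde z$ from $\mathsf N$ conditioned on $E_a$. For any square-integrable $\zeta$, the estimator $S\zeta(\tilde z)/c(\tilde z)$ has mean $\int_E\zeta\,d\mathsf N$ and second moment at most $k\,\mathsf N(E)\int_E\|\zeta\|^2d\mathsf N$.*

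*Proof.* The law of $\tilde z$ has density $c/S$ with respect to $\mathsf N$. Also $c\ge1$ on $E$ and $S\le k\,\mathsf N(E)$. ∎

## B Proofs of Section 4

### B.1 A Gaussian inequality on a half-space

Let $\psi(a)=\bar\Phi(1/a)$, with $\psi(0)=0$ and $\psi(\infty)=1/2$. For $p\ge1$, let $H_p=(0,\infty)\times\mathbb R^p$. Equip it with the law $\nu$ of $(1/\tilde y,\tilde w/\tilde y)$, where $\tilde y$ is the absolute value of a standard normal and $\tilde w$ is an independent standard Gaussian vector.

For convex $B\subseteq H_p$, define the sections $B[\lambda]=\{w:(\lambda,\lambda w)\in B\}$. Then $\nu(B)=\mathbb E\,\mathsf N(B[1/\tilde y])$. Define $\sigma(B)\in[0,\infty]$ by

$$
\nu(B)=1-2\psi(\sigma(B)).
$$

Thus $\sigma$ decreases as the set grows, and $\sigma(\{\lambda>b\})=b$. Call $B$ *admissible* if it is convex and $\mathsf N(B[\lambda])\ge1/2$ for all large $\lambda$.

**Lemma B.1.** *For admissible $B_0,B_1\subseteq H_p$ and $\tau\in(0,1)$,*

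$$
\sigma\big((1-\tau)B_0+\tau B_1\big)\le(1-\tau)\sigma(B_0)+\tau\sigma(B_1).\tag{6}
$$

*Proof.* We reduce to the plane, take an extremal counterexample, and improve it by a deformation.

**Step 1: symmetrization.** For convex $B\subseteq H_p$, put

$$
\chi_B(\lambda)=\lambda\,\Phi^{-1}(\mathsf N(B[\lambda])),\qquad B^*=\{(\lambda,u)\in H_1:u<\chi_B(\lambda)\}.
$$

The sections of $B$ and $B^*$ have equal Gaussian measure. Suppose that $C_0,C_1,C$ are convex and $(1-\tau)C_0+\tau C_1\subseteq C$. For $\lambda=(1-\tau)\lambda_0+\tau\lambda_1$, we have

$$
C[\lambda]\supseteq\frac{(1-\tau)\lambda_0}{\lambda}C_0[\lambda_0]+\frac{\tau\lambda_1}{\lambda}C_1[\lambda_1].
$$

Fact A.1 then gives

$$
(1-\tau)C_0^*+\tau C_1^*\subseteq C^*.\tag{7}
$$

This holds for every $\tau$, so $B^*$ is convex.

If $B$ is admissible, then $\chi_B$ is nondecreasing. Indeed, $(R,-1)\in B^*$ for all large $R$. Joining any $(\lambda,u)\in B^*$ to this point and letting $R\to\infty$ gives $\chi_B(\lambda')\ge u$ for every $\lambda'>\lambda$.

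It therefore suffices to prove (6) on the class $\mathcal K$ of convex sets $\{(\lambda,u)\in H_1:u<\chi(\lambda)\}$ with $\chi:(0,\infty)\to[-\infty,\infty]$ nondecreasing.

**Step 2: an extremal counterexample.** For $A_0,A_1\in\mathcal K$, write $A_\tau=(1-\tau)A_0+\tau A_1$. Inequality (6) is equivalent to $\nu(A_\tau)\ge M(\nu(A_0),\nu(A_1))$, where

$$
M\big(1-2\psi(b_0),\,1-2\psi(b_1)\big)=1-2\psi\big((1-\tau)b_0+\tau b_1\big).
$$

The function $M$ is continuous on $[0,1]^2$ and smooth on $(0,1)^2$.

Let $\omega(y)=y/(1+y)$ and $W(A)=\int_A\omega(1/\lambda)\,d\nu$. Suppose that (6) fails on $\mathcal K$. Then, for some $c>0$, the functional

$$
D(A_0,A_1)=M(\nu(A_0),\nu(A_1))-\nu(A_\tau)-c\,W(A_0)-c\,W(A_1)
$$

has a positive supremum on $\mathcal K^2$.

This supremum is attained. Take a maximizing sequence $(A_0^j,A_1^j)$. By Helly's selection theorem, we may assume that the functions $\chi_i^j$ converge pointwise to nondecreasing functions $\chi_i$. The sets $A_i=\{u<\chi_i(\lambda)\}$ are convex, because the concavity inequality passes to the limit between points where $\chi_i>-\infty$. Dominated convergence gives $\nu(A_i^j)\to\nu(A_i)$ and $W(A_i^j)\to W(A_i)$. Each point of $A_i$ lies in $A_i^j$ for all large $j$, so each point of $A_\tau$ lies in $A_\tau^j$ for all large $j$. Fatou's lemma gives $\nu(A_\tau)\le\liminf_j\nu(A_\tau^j)$.

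Fix a maximizer $(A_0,A_1)$. It violates (6), because $D(A_0,A_1)>0$. We claim that

$$
0<\nu(A_i)<1\qquad(i=0,1).\tag{8}
$$

If $\nu(A_i)=0$, then (6) is trivial. If $\nu(A_0)=1$, then $A_0=H_1$ by convexity. In that case $A_\tau=\{\lambda>\tau b\}$, where $b$ is the infimum of $\lambda$ on $A_1$. Since $\sigma(A_1)\ge b$, inequality (6) holds again. The case $\nu(A_1)=1$ is symmetric. This proves (8).

**Step 3: a deformation that preserves convexity.** For small $\varepsilon>0$, define

$$
T_\varepsilon(\lambda,u)=\Big(\lambda+\varepsilon u,\ \ u-\varepsilon\lambda+\varepsilon\,\frac{1+u^2}{\lambda}\Big),\qquad
A^\varepsilon=\{q\in H_1:T_\varepsilon q\in A\}.
$$

The first coordinate of $T_\varepsilon$ is linear and the second is convex. Hence the image of a convex combination lies vertically below, or at, the same combination of the images. The sets $A_0,A_1,A_\tau$ are convex and closed under decreasing $u$. It follows that $A_0^\varepsilon$, $A_1^\varepsilon$ and $(A_\tau)^\varepsilon$ are convex, and that

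$$
(1-\tau)A_0^\varepsilon+\tau A_1^\varepsilon\subseteq(A_\tau)^\varepsilon.\tag{9}
$$

We next check that $A_i^\varepsilon$ is admissible for small $\varepsilon$. It is nonempty, since $A_i$ has an interior point. Fix $q\in A_i^\varepsilon$ and $w\in[-1/\varepsilon,\varepsilon/2]$, and consider $T_\varepsilon(q+r(1,w))$ for $r\ge0$.

Its first coordinate is nondecreasing in $r$. Its second coordinate is convex in $r$ with limiting slope $w(1+\varepsilon w)-\varepsilon\le0$, so it is nonincreasing. Because $\chi_i$ is nondecreasing, the whole ray $q+r(1,w)$ lies in $A_i^\varepsilon$. Therefore

$$
\liminf_{\lambda\to\infty}\mathsf N(A_i^\varepsilon[\lambda])\ge\Phi(\varepsilon/2)-\bar\Phi(1/\varepsilon)>\tfrac12
$$

for small $\varepsilon$. By Step 1, $(A_i^\varepsilon)^*\in\mathcal K$.

**Step 4: the effect on $\nu$ and $W$.** Use the coordinates $z=(y,w)=(1/\lambda,u/\lambda)$. In them, $\nu$ has density $\varrho(z)=2\varphi(y)\varphi(w)$ on $\{y>0\}$. Where $1+\varepsilon w>0$, the map $T_\varepsilon$ becomes

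$$
S_\varepsilon(y,w)=\Big(\frac{y}{1+\varepsilon w},\ w+\frac{\varepsilon(y^2-1)}{1+\varepsilon w}\Big).
$$

Let $L=\log(1/\varepsilon)$ and $\Omega=\{y>0,\ \|z\|<L\}$. The complement of $\Omega$ has measure $e^{-L^2/2}=o(\varepsilon)$. On $\Omega$, in the $C^1$ norm,

$$
S_\varepsilon=\mathrm{id}+\varepsilon Z+O(\varepsilon^2L^3),\qquad Z(y,w)=(-yw,\ y^2-1).
$$

The Jacobian matrix $S_\varepsilon'$ is uniformly close to the identity on the convex set $\Omega$, so $S_\varepsilon$ is injective there. The field $Z$ satisfies

$$
\operatorname{div}Z=-w=\langle Z,z\rangle .
$$

The first-order changes of the determinant and of the density therefore cancel:

$$
\varrho(S_\varepsilon z)\det S_\varepsilon'(z)=\varrho(z)\big(1+O(\varepsilon^2L^4)\big)\qquad(z\in\Omega).
$$

A change of variables gives $\nu(S_\varepsilon\Omega)=1-o(\varepsilon)$. It then gives, for every bounded measurable $F$,

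$$
\int_\Omega F\circ S_\varepsilon\,d\nu=\int F\,d\nu+o(\varepsilon).\tag{10}
$$

Taking $F=\mathbf 1_A$ yields

$$
\nu(A^\varepsilon)=\nu(A)+o(\varepsilon)\qquad\text{for }A\in\{A_0,A_1,A_\tau\}.\tag{11}
$$

Now apply (10) with $F=\omega(y)\mathbf 1_{A_i}$. On $\Omega$,

$$
\omega(y)=\omega\Big(\frac y{1+\varepsilon w}\Big)+\varepsilon\,yw\,\omega'(y)+O(\varepsilon^2L^4).
$$

Also $\mathbf 1_{A_i}\circ S_\varepsilon\to\mathbf 1_{A_i}$ almost everywhere, since the boundary of a convex set is null. By dominated convergence,

$$
W(A_i^\varepsilon)=W(A_i)+\varepsilon\int_{A_i}yw\,\omega'(y)\,d\nu+o(\varepsilon)=W(A_i)-\varepsilon I_i+o(\varepsilon).\tag{12}
$$

Here we integrated over $w<y\chi_i(1/y)$, which gives

$$
I_i=\mathbb E\big[\tilde y\,\omega'(\tilde y)\,\varphi\big(\tilde y\,\chi_i(1/\tilde y)\big)\big]\ge0,\qquad\varphi(\pm\infty)=0 .
$$

**Step 5: conclusion.** Symmetrization preserves $\nu$ and $W$. By (8), $M$ is Lipschitz near $(\nu(A_0),\nu(A_1))$. Combining (7), (9), (11) and (12), we obtain

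$$
D\big((A_0^\varepsilon)^*,(A_1^\varepsilon)^*\big)\ge D(A_0,A_1)+c\,\varepsilon(I_0+I_1)-o(\varepsilon).
$$

Maximality forces $I_0=I_1=0$, so each $\chi_i$ is infinite almost everywhere. Being nondecreasing, $\chi_i$ equals $-\infty$ on $(0,b_i)$ and $+\infty$ on $(b_i,\infty)$ for some $b_i$. Then $\sigma(A_i)=b_i$ and $A_\tau\supseteq\{\lambda>(1-\tau)b_0+\tau b_1\}$. The pair therefore satisfies (6), which is a contradiction. ∎

### B.2 Combining the two halves

The threshold $\delta^\star$ comes from the following two-variable lemma. Let $\Psi(a,b)=\psi(a)+\psi(b)$, a $C^1$ function on $[0,\infty)^2$.

**Lemma B.2.** *For $\delta\le\delta^\star$, the set $\{\Psi\le\delta\}$ is convex. If $\Psi(q_1)\le\Psi(q_0)\le\delta^\star$, then*

$$
\langle\nabla\Psi(q_0),q_1-q_0\rangle\le-\tfrac12\big(\Psi(q_0)-\Psi(q_1)\big).
$$

*Proof.* Both claims are trivial at level zero, so assume $\delta>0$ and $\Psi(q_0)>0$. With $z=1/a$,

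$$
\psi'(a)=z^2\varphi(z),\qquad\psi''(a)=z^3(z^2-2)\varphi(z).
$$

Regard $K=\psi''/(\psi')^2=(z-2/z)/\varphi(z)$ as a function of $p=\psi(a)=\bar\Phi(z)$. With $x=z^2$,

$$
K'(p)=-2\pi\,(x-1+2/x)\,e^x<0.
$$

The derivative of $(x-1+2/x)e^x$ is $(x+2/x-2/x^2)e^x$, which is positive for $x\ge1$. Since $x$ decreases in $p$, the function $K$ is decreasing and convex on $(0,\bar\Phi(1)]$. This interval contains $(0,\delta^\star]$. Also $K(\delta^\star/2)=0$. Hence, for $0<p<\delta$,

$$
K(p)+K(\delta-p)\ge2K(\delta/2)\ge0 .
$$

The set $\{\Psi\le\delta\}$ is the region under the curve $b(a)$ defined by $\psi(a)+\psi(b)=\delta$. Implicit differentiation gives

$$
b''=-\frac{\psi'(a)^2}{\psi'(b)}\big(K(\psi(a))+K(\psi(b))\big)\le0,
$$

so the region is convex.

For the second claim, let $q_i=(a_i,b_i)$ and $\delta=\Psi(q_0)$. By symmetry assume $a_0\ge b_0$, so that $\delta/2\le\psi(a_0)\le\delta$ and $a_0<1$. Choose $r\ge0$ with $\Psi(a_1+r,b_1)=\delta$. The segment from $q_0$ to $(a_1+r,b_1)$ lies in $\{\Psi\le\delta\}$, so

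$$
\langle\nabla\Psi(q_0),q_1-q_0\rangle\le-r\,\psi'(a_0).
$$

By the mean value theorem, $\delta-\Psi(q_1)=r\psi'(a)$ for some $a$ with $\psi(a)\le\delta$. It remains to show that $\psi'(a)\le2\psi'(a_0)$.

- If $a\ge a_0$, use $\psi(a)\le2\psi(a_0)$ and the fact that $\psi'/\psi=z^2\varphi(z)/\bar\Phi(z)$ decreases in $a$.
- If $a<a_0<1$, use the fact that $z^2\varphi(z)$ grows by a factor less than $2$ on $[1,\sqrt2]$ and decreases afterwards. ∎

### B.3 Proof of Theorem 4.1

Assume $x_0\ne x_1$. Adding an unused coordinate if necessary, assume also $d\ge2$. Let $e$ be the unit vector along $x_1-x_0$, and let $K_\tau=\{g:f(g)\le\langle x_\tau,g\rangle\}$. Identify $e^\perp$ with $\mathbb R^{d-1}$ and define

$$
C_\tau^\pm=\{(\lambda,u)\in(0,\infty)\times e^\perp:\ (\pm e+u)/\lambda\in K_\tau\}.
$$

Conditioning on the sign of $\langle e,\tilde g\rangle$ gives

$$
G(x_\tau)=1-\tfrac12\nu(C_\tau^+)-\tfrac12\nu(C_\tau^-)=\Psi\big(\sigma(C_\tau^+),\sigma(C_\tau^-)\big).
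$$

Membership in $C_\tau^\pm$ is equivalent to

$$
\lambda f\big((\pm e+u)/\lambda\big)-\langle x_0,\pm e+u\rangle\le\pm\tau\|x_1-x_0\|.
$$

The left side is convex in $(\lambda,u)$, being a perspective of $f$ plus an affine function. The right side is linear in $\tau$. So the sets are convex and $(1-\tau)C_0^\pm+\tau C_1^\pm\subseteq C_\tau^\pm$.

To check admissibility for $i\in\{0,1\}$, let $K_i^y=\{w\in e^\perp:ye+w\in K_i\}$. By Fact A.1, the planar set $\{(y,w):w<\Phi^{-1}(\mathsf N(K_i^y))\}$ is convex. Its Gaussian measure is $1-G(x_i)>1/2$, so the origin is an interior point. Hence $\mathsf N(K_i^y)>1/2$ for small $|y|$. Since $C_i^\pm[\lambda]=K_i^{\pm1/\lambda}$, the sets $C_i^\pm$ are admissible.

Put $q_i=(\sigma(C_i^+),\sigma(C_i^-))\in[0,\infty)^2$. Lemma B.1 gives

$$
G(x_\tau)\le\Psi\big((1-\tau)q_0+\tau q_1\big),
$$

with equality at $\tau=0$ and $\tau=1$. Both conclusions now follow from Lemma B.2. ∎

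### B.4 Proof of Corollary 4.2

Fix $c$ and $t$, and take $f(g)=\max_a\{m_a+\langle v_a,g\rangle\}-c-t$. On the slice $m_\pi=c$, the condition $\mathfrak R_\delta(\pi)\le t$ is equivalent to $G(v_\pi)\le\delta$. By Theorem 4.1, it defines a convex set.

Now let $\delta>\delta^\star$. Take $d=1$, $v_1=1$, $v_2=-1$ and $m_1=m_2=0$. A policy with $v_\pi=x$ has, for $t>0$,

$$
\mathbb P[\tilde r_\pi>t]=\psi\big((1-x)/t\big)+\psi\big((1+x)/t\big).
$$

The policy $x=0$ has regret $t=z_{1-\delta/2}<\sqrt2$, and $\psi''(1/t)<0$. So the probability above is strictly less than $\delta$ for small $x\ne0$. By continuity in $t$, the policies $x$ and $-x$ both have smaller regret than their midpoint. ∎

### B.5 Proof of Theorem 4.3

Step 1 of the algorithm divides every regret by $U$, and we work in these units. Now $m_a\le0$ for all arms, and one arm has $(m_a,v_a)=(0,0)$. In particular, $0\in X_\ell$. The choice of $\eta$ ensures

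$$
\mathbb P[\eta\tilde\xi>\epsilon/4]=\mathbb P[\eta\tilde\xi<-\epsilon/4]\le\epsilon\delta/4.\tag{13}
$$

**Gradient bounds.** Let $\tilde z=(\tilde g,\tilde\xi)$, and let $E$ be the event in (4). It is a union of $k$ half-spaces in $\mathbb R^{d+1}$. Conditioning on $\tilde g$ shows that $G$ is smooth and $(1/\eta)$-Lipschitz in $t$. Since $\mathbb E[\tilde\xi\,\mathbf 1\{\tilde\xi>b\}]=\varphi(b)$, it also gives

$$
\nabla_xG=-\eta^{-1}\,\mathbb E[\tilde\xi\,\tilde g\,\mathbf 1_E].
$$

Suppose that $G\le\delta$, and let $p=\lceil\log(1/\delta)\rceil\ge2$. We have $\mathbb E\|\tilde z\|^{4p}=\prod_{i=0}^{2p-1}(d+1+2i)\le Q^{2p}$. By Hölder's inequality,

$$
\mathbb E[\|\tilde z\|^4\mathbf 1_E]\le Q^2\delta^{1-1/p}\le4Q^2\delta.\tag{14}
$$

The Cauchy–Schwarz inequality then gives $\|\nabla_xG\|/\delta\le2Q/\eta$. Hence $\|h_j\|\le\Lambda$ whenever steps (a) and (c) succeed.

**Implementation.** Lemma A.4 with $\zeta=1$ estimates $G$ with second moment at most $kG^2$. With $\zeta=-\xi g/(\eta\delta)$, it estimates $\nabla_xG/\delta$. When $G\le\delta$, the second moment of this estimator is at most $4kQ^2/\eta^2$, by (14). Coordinatewise medians of means therefore estimate $G$ to relative error $\epsilon/32$, and carry out step (c), with polynomially many samples. The number of samples is logarithmic in the inverse failure probability.

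For step (a), let $\delta_0=(1-3\epsilon/8)\delta$ and bisect on

$$
\big[-2,\ (2s/U+1)\sqrt{2\log(2k/\delta)}\,\big].
$$

At the left endpoint $G\ge1/2$, because the maximum in (4) is at least $m_\pi\ge-\ell\ge-2$. At the right endpoint $G\le\delta/2$, by a union bound.

Stop when the estimate of $G$ is within $\epsilon\delta/16$ of $\delta_0$. At that point $|G-\delta_0|\le\epsilon\delta/8$, as step (a) requires. If the rule does not stop, the estimate correctly identifies the sign of $G-\delta_0$. The rule must stop once $|G-\delta_0|\le\epsilon\delta/32$. By the Lipschitz bound, this occurs by the time the interval has length $\eta\epsilon\delta/32$, and we cut the bisection off there.

The total number of estimates is polynomial. By a union bound, we can make all of them accurate with probability at least $1-\beta$. Assume from now on that they are.

**Validity of the bounds.** A recorded policy satisfies $\tilde r_\pi\le\max_a\{m_a+\langle v_a-x_j,\tilde g\rangle\}+\ell$. By (13),

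$$
\mathbb P[\tilde r_\pi>t_j+\ell+\epsilon/4]\le G(x_j,t_j)+\epsilon\delta/4\le\delta .
$$

This proves $\mathfrak R_\delta(\hat\pi)\le\hat\rho$.

**Near-optimality.** Let $\pi^*$ be optimal at tolerance $(1-\epsilon)\delta$, with regret $\rho^*\le1$, and put $x^*=v_{\pi^*}$. Comparing $\pi^*$ with the arm $(0,0)$ gives

$$
\rho^*\ge-m_{\pi^*}+z_{1-(1-\epsilon)\delta}\|x^*\|\ge-m_{\pi^*}+\|x^*\|.
$$

Hence $\|x^*\|\le1$ and $0\le-m_{\pi^*}\le1$. Consider a grid value $\ell\in[-m_{\pi^*},-m_{\pi^*}+\epsilon/2]$, so that $x^*\in X_\ell$. Let $t^*=\rho^*+m_{\pi^*}+\epsilon/4$. By (13),

$$
G(x^*,t^*)\le(1-3\epsilon/4)\delta.
$$

Suppose that $t_j\ge t^*$ for all $j=0,\dots,J$. Then $G(x_j,t_j)-G(x^*,t_j)\ge\epsilon\delta/4$. Apply (3) in $\mathbb R^{d+1}$ to the points $(x_j,0)$ and $(x^*,0)$, with

$$
f(g,\xi)=\max_a\{m_a+\langle v_a,g\rangle\}+\eta\xi-t_j.
$$

This gives

$$
\langle\nabla_xG(x_j,t_j)/\delta,\ x_j-x^*\rangle\ge\epsilon/8 .
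$$

If $\|x_j-x^*\|\le1$, it follows that $\langle h_j,x_j-x^*\rangle\ge\epsilon/16$. Projection onto $X_\ell$ does not increase the distance to $x^*$, so

$$
\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\Big(\frac{\epsilon}{16\Lambda}\Big)^2 .
$$

Since $\|x_0-x^*\|\le1$, induction gives $\|x_{J+1}-x^*\|^2<0$, which is impossible.

Hence some $t_j<t^*$. Its recorded bound is at most $t^*+\ell+\epsilon/4\le\rho^*+\epsilon$. Multiplying by $U$ completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.2

The following lemma shows that unequal posterior means do not raise the worst-case value of (2). Its proof uses minimax duality followed by probability matching, a device familiar from online bandits (Bubeck et al., 2015).

**Lemma C.1.** *For every $t>0$, the value of (2) with all $t_a=t$ is at most $st$.*

*Proof.* Write $t\|v_a-v_\pi\|=\max_{\|u\|\le t}\langle v_a-v_\pi,u\rangle$. By the minimax theorem, the value equals

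$$
\max_P\ \min_{\pi\in\Delta_k}\ \mathbb E_P\big[m_{\tilde a}-m_\pi+\langle v_{\tilde a}-v_\pi,\tilde u\rangle\big].
$$

Here $P$ ranges over the laws of $(\tilde a,\tilde u)$ on the compact set $\{1,\dots,k\}\times\{\|u\|\le t\}$. Given $P$, take $\pi$ to be the law of $\tilde a$. The means cancel, and what remains is

$$
\mathbb E\langle v_{\tilde a},\tilde u-\mathbb E\tilde u\rangle\le s\sqrt{\mathbb E\|\tilde u-\mathbb E\tilde u\|^2}\le st .\qquad∎
$$

*Part (i).* Let $\pi$ solve (2). Choose unit vectors $u_a$ with $v_a-v_\pi=\|v_a-v_\pi\|u_a$. Since $t\ge\kappa$, the event $\max_a\langle u_a,\tilde g\rangle\le t$ has probability at least $1-\delta$. On this event, $\tilde r_\pi$ is at most the value of (2). That value is at most $st$ by Lemma C.1.

*Part (ii).* Let $b=\sqrt{2\log(2k/\delta)}$. Run `BRSD` with scale $U=sb$ and accuracy $\epsilon'=\epsilon/(4+b)$. By part (i) and a union bound, $\mathfrak R^\star_{(1-\epsilon')\delta}\le\mathfrak R^\star_{\delta/2}\le U$.

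The hazard rate $\varphi/\bar\Phi$ is at least $1$ on $[1,\infty)$, so

$$
z_{1-(1-\epsilon')\delta}-z_{1-\delta}\le-\log(1-\epsilon')\le2\epsilon'.
$$

Each $\tilde r_\pi$ is a $2s$-Lipschitz function of $\tilde g$. Fact A.2 therefore gives $\mathfrak R^\star_{(1-\epsilon')\delta}\le\mathfrak R^\star_\delta+4\epsilon's$. By Theorem 4.3,

$$
\mathfrak R_\delta(\hat\pi)\le\mathfrak R^\star_\delta+(4+b)\epsilon's=\mathfrak R^\star_\delta+\epsilon s .
$$

*Part (iii).* This variance bound appears in Petrik et al. (2023). For completeness, Assumption 5.1 gives $\Sigma^{-1}\succeq s_n^{-2}\phi_a\phi_a^\top$. Evaluating both quadratic forms at $\Sigma\phi_a$ yields $\|v_a\|^2\ge s_n^{-2}\|v_a\|^4$. ∎

### C.2 Proof of Theorem 5.3

Theorem 4.1 identifies the optimal randomized policy in symmetric instances.

**Lemma C.2.** *Let $\delta\le\delta^\star$ and $m_a=0$ for all $a$. Suppose that a finite group $\Gamma$ of orthogonal maps preserves the set $\{v_a\}$, and that $\sum_{O\in\Gamma}Ov_a=0$ for all $a$. Then*

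$$
\mathfrak R^\star_\delta=\operatorname{VaR}_{1-\delta}\big[\max_a\langle v_a,\tilde g\rangle\big].
$$

*Proof.* Let $F(x)=\operatorname{VaR}_{1-\delta}[\max_a\langle v_a-x,\tilde g\rangle]$. This function is $\Gamma$-invariant, and it is quasi-convex by Theorem 4.1. The orbit of any $v_\pi$ lies in the convex hull of the $v_a$ and has average $0$. So $F(0)\le F(v_\pi)$, and $F(0)$ is the regret of some policy. ∎

*Part (i).* In each case, we find unit vectors $u_a$ that attain $\kappa$ and have the symmetry required by Lemma C.2.

- For $d\ge k-1$, take the vertices of a centered regular simplex, with its symmetry group. They attain $\kappa$ by Fact A.3. The vector $(\langle u_a,\tilde g\rangle)_a$ has the law of $\sqrt{k/(k-1)}\,(\tilde z_a-\frac1k\sum_b\tilde z_b)_a$, which gives the stated formula.
- For $d=1$, take $u_a\in\{1,-1\}$ with both signs present, and $\Gamma=\{\pm1\}$.
- For $d=2$ and $k\ge3$, take the regular $k$-gon with its rotations.

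To see that the $k$-gon attains $\kappa$, consider any $k$ unit vectors with consecutive angular gaps $\alpha_1,\dots,\alpha_k$. For $t>0$, polar coordinates give

$$
\mathbb P\big[\max_a\langle u_a,\tilde g\rangle>t\big]=\frac1\pi\sum_i\int_0^{\min\{\alpha_i,\pi\}/2}\exp\Big(-\frac{t^2}{2\cos^2\vartheta}\Big)\,d\vartheta .
$$

Each summand is concave in $\alpha_i$, so equal gaps maximize the sum.

Now set $\phi_a=u_a$ and take the prior $\mathcal N(0,\sigma_0^2I)$. Let the dataset contain each arm $n/k$ times, with all rewards zero. Then $\mu=0$ and $V_n=(n/r)\Pi$, where $\Pi$ is the orthogonal projection onto the span of the $u_a$ and $r$ is its rank. Assumption 5.1 holds with $\gamma=1/r$, and $v_a=s_nu_a$. Lemma C.2 gives $\mathfrak R^\star_\delta=s_n\kappa=s\kappa$. Together with Theorem 5.2(i), this proves $\kappa^\star=\kappa$.

*Part (ii).* Theorem 5.2(i) gives $\kappa^\star\le\kappa$. For the other direction, let $t<\kappa(k,d,3\delta)$. Choose unit vectors with $\mathbb P[\max_a\langle u_a,\tilde g\rangle>t]>3\delta$.

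Split these vectors into at most three groups, each of size at most $\lfloor k/2\rfloor$. For one group, the maximum exceeds $t$ with probability greater than $\delta$. Take as the $v_a$ the vectors of that group and their negatives, repeating vectors to reach $k$ arms, and set all means to zero. Lemma C.2 with $\Gamma=\{\pm I\}$ gives $\mathfrak R^\star_\delta>t$. Hence, by Fact A.2,

$$
\kappa^\star(k,d,\delta)\ge\kappa(k,d,3\delta)\ge\kappa(k,d,\delta)-(z_{1-\delta}-z_{1-3\delta}).
$$

The hazard rate $\varphi/\bar\Phi$ is increasing and integrates to $\log3$ over $[z_{1-3\delta},z_{1-\delta}]$. The length of this interval therefore increases with $\delta$. At $\delta=\delta^\star$, it is less than $1.01-0.07<1$. ∎

### C.3 Proof of Theorem 5.4

Let $L=\sqrt{2\log k}$. In Example 1, we have $s=1+o(1)$, $m_1=0$, and $m_a=-L/2$ for $a\ge2$. Arm 1 has zero regret unless $\tilde g_1+\max_{a\ge2}\tilde g_a/k>L/2$. The probability of this event tends to zero, so $\mathfrak R^\star_\delta=0$ for large $k$.

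For a policy $\pi$, put $p=1-\pi_1$. Then $m_\pi=-pL/2$, and for $a\ge2$,

$$
\|v_1-v_\pi\|\le p+1/k,\qquad 1-p\le\|v_a-v_\pi\|\le1-p+2/k .
$$

Since $t^0=(1+o(1))L$, a policy with $p=1/4$ shows that the first program of `BRMOB` has value at most $(3/8+o(1))L$. The program that produces the output has a value no larger.

In that program, some arm $a\ge2$ has

$$
t_a\ge\min\{t^0,z_{1-\delta/(k-1)}\}=(1-o(1))L.
$$

Indeed, in any tightening step some $a\ge2$ has $\xi_a\le1/(k-1)$. The term of this arm in (2) gives

$$
(1-p)\big(\tfrac12-o(1)\big)L\le\big(\tfrac38+o(1)\big)L,
$$

so the output has $p\ge1/4-o(1)$.

Finally, comparison with arm 1 gives $\tilde r_\pi\ge pL/2-\langle v_\pi,\tilde g\rangle$. Since $\delta<1/2$, it follows that $\mathfrak R_\delta(\pi)\ge pL/2\ge(1/8-o(1))L$. ∎
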